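\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\piopt}{\widetilde{\pi}^{\KL}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the certificates for low-dimensional structure in probability measures via triangular transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling in high dimension becomes easier when the target measure departs from a Gaussian reference in only a few directions. Li, Cui, Li, Marzouk and Zahm used dimensional logarithmic Sobolev inequalities to bound, from both sides, the Kullback--Leibler error of discarding the other directions. We give a self-contained proof of their theorem which invokes no logarithmic Sobolev inequality. The upper bound follows from the Jensen and Cauchy--Schwarz inequalities, applied to the Knothe--Rosenblatt map in a basis that diagonalizes the Fisher information of the discarded directions. The lower bound is Gibbs' inequality. The argument needs no semigroup, optimization over matrices, tensorization of Fisher information, or approximation procedure.
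\end{abstract}

\section{Introduction}

A probability measure $\pi$ on $\R^d$ is much easier to sample when it differs from a simple reference measure $\mu$ in only a few directions. This happens, for instance, in a Bayesian inverse problem whose data inform a small number of linear combinations of the parameters. One then replaces $\pi$ by
\begin{equation}\label{eq:ansatz}
 \dd\widetilde\pi(x)\propto \ell_r(U_r^\top x)\,\dd\mu(x),
\end{equation}
where the orthonormal columns of $U_r\in\R^{d\times r}$ are the \emph{features} and $\ell_r\ge0$ is the \emph{profile}. We take $\mu=\mcN(0,I_d)$, measure the error in Kullback--Leibler (KL) divergence, and write $\piopt(U_r)$ for the approximation with the best profile. Its error is hard to compute, so features are selected using computable bounds.

Zahm et al.~\cite{ZCLSM} obtained such a bound from the \emph{logarithmic Sobolev inequality} (LSI, \cite{Stam,Gross}). Li, Cui, Li, Marzouk and Zahm~\cite[Thm 2.4]{LCLMZ} sharpened it to
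\begin{equation}\label{eq:intro}
 \mcJ^\uparrow_\KL(U_r)\le D_\KL(\pi\,\|\,\piopt(U_r))\le \mcJ^\downarrow_\KL(U_r),
\end{equation}
where the minorant involves a log-determinant of the covariance of $\pi$, and the majorant a log-determinant of its Fisher information matrix $H$. Their proof has several layers. The LSI and its reverse are imported from the theory of Markov diffusions~\cite{BGL}. Both are rewritten for Lebesgue measure, optimized over positive definite changes of variables, and rewritten for Gaussian measure, which gives the \emph{dimensional} LSI of~\cite{Dembo,BL} and its reverse. These are applied on each fibre $\{U_r^\top x=y\}$ and averaged using the concavity of $\ln\det$. The recent work of Doumbouya, Vidard and Zahm~\cite[App.~B]{DVZ} on experimental design relies on the same inequalities.

Up to a second moment, the error in~\eqref{eq:intro} is a negative conditional entropy, and in this form both bounds are known in information theory. The minorant expresses the maximum entropy property of Gaussians~\cite{CT}. The majorant is the determinant form of Efroimovich's inequality~\cite{Efroimovich}, a conditional version of the inequalities of Stam and Dembo; see also \cite[Lemma 11]{EU} and \cite[App.~B]{DVZ}. Quoting these results only relocates the difficulty, because for $r=0$ the majorant already implies the Gaussian LSI. Stam's proof passes through the entropy power inequality and de Bruijn's identity, and Aras et al.~\cite{ALPC} derive Efroimovich's inequality from the LSI by conditioning and rescaling. The LSI itself has a short transport proof, due to Cordero-Erausquin~\cite{CE}. That proof either calls on Brenier's theorem and the Monge--Amp\`ere equation, or is carried out on the line and then tensorized, as in \cite[Lemma 5.1]{BGRS}. The rescaling and the averaging over fibres still come afterwards.

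Our contribution is a proof of~\eqref{eq:intro} in which a single chain of scalar inequalities replaces both the LSI and the steps built on it. Let $p$ be the density of $X\sim\pi$, let $q_k$ be the conditional density of $X_k$ given $X_1,\dots,X_{k-1}$, and let $T_k$ be the increasing map that sends this conditional law to $\mcN(0,1)$. With $c$ the entropy of $\mcN(0,1)$, the chain is
\begin{equation}\label{eq:chain}
 \E[\ln q_k]+c
 =\E[\ln\partial_kT_k]
 \le\ln\E[\partial_kT_k]
 \le\ln\E\,|T_k\,\partial_k\ln p|
 \le\tfrac12\ln H_{kk}.
\end{equation}
Its sum over the discarded coordinates gives the majorant. Three choices account for the savings.
\begin{itemize}
\item Every expectation is taken under $\pi$, and the integration by parts is against the joint density $p$. No marginal density is differentiated, and conditioning on the features amounts to leaving the first $r$ terms out of a sum.
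\item The basis is chosen before the maps $T_k$ are built, so that the discarded block of $H$ is diagonal. The sum is then already a log-determinant, and neither the optimization over matrices nor the concavity of $\ln\det$ is needed.
\item The integration by parts is needed only as an inequality, which Tonelli's theorem supplies. Hence no decay assumption or truncation is required.
\end{itemize}

The individual ingredients are classical, and we claim only their arrangement into a direct proof. The maps $T_k$ are the components of the triangular map of Rosenblatt~\cite{Rosenblatt} and Knothe~\cite{Knothe}. Gromov~\cite{Gromov} combined this map with an integration by parts to prove the isoperimetric inequality, and Talagrand~\cite{Talagrand} and Rioul~\cite{Rioul} used coordinatewise transport to prove entropy inequalities. For $d=1$, the chain~\eqref{eq:chain} is Cordero-Erausquin's argument, written in the scale-invariant manner of~\cite{CNV}. According to \cite[Remark 1]{ALPC}, Efroimovich already deduced the determinant inequality from a one-dimensional one.

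\subsection{Notations.}
As in~\cite{LCLMZ}, the measure $\pi$ has a smooth positive Lebesgue density $p$; for us, class $C^1$ suffices. Expectations without a subscript refer to $X\sim\pi$, and functions inside them are evaluated at $X$. The bounds involve the matrices
\[
 M=\E[XX^\top],\qquad C=M-\E[X]\E[X]^\top,\qquad H=\E[\nabla\ln p\,\nabla\ln p^\top],
\]
which are therefore assumed finite. We have $C\succ0$ because $\pi$ gives no mass to hyperplanes. We have $H\succ0$ because $v^\top Hv=0$ with $v\neq0$ would make $p$ constant along every line parallel to $v$.

We write $p_k$ for the density of $(X_1,\dots,X_k)$, with $p_0=1$, and set $q_k=p_k/p_{k-1}$ and $x_{<k}=(x_1,\dots,x_{k-1})$. The density and distribution function of $\mcN(0,1)$ are $\varphi$ and $\Phi$, and $c=-\int\varphi\ln\varphi$, so that
\begin{equation}\label{eq:phi}
 \ln\varphi(t)=-c-\tfrac12(t^2-1).
\end{equation}
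Finally, $n=d-r$, and $U_\perp\in\R^{d\times n}$ is any matrix for which $[U_r,\,U_\perp]$ is orthogonal. An empty determinant equals $1$.

\section{Dimension Reduction with Triangular Transport}

\subsection{An entropy bound for a single coordinate}

The majorant rests on the following inequality between the two ends of~\eqref{eq:chain}. It is proved from first principles in Appendix~\ref{app:entropy}.

\begin{proposition}\label{prop:entropy}
For each $1\le k\le d$, the positive part of $\ln q_k$ is $\pi$-integrable and
\[
 \E[\ln q_k]+c\le\tfrac12\ln H_{kk}.
\]
\end{proposition}

For $d=1$ this is Stam's inequality~\cite{Stam}. In general, the left-hand side depends only on the law of the first $k$ coordinates, while the right-hand side is an entry of the Fisher information matrix of the full measure. The inequalities can therefore be summed over $k$ with no further estimate.

\subsection{Certifiable bounds for the KL divergence}

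By \cite[\S2.1]{ZCLSM}, the best approximation of the form~\eqref{eq:ansatz} is
\begin{equation}\label{eq:piopt}
 \dd\piopt(x\mid U_r)=\ell_r^\KL(U_r^\top x)\,\dd\mu(x),\qquad
 \ell_r^\KL(y)=\E_{\xi\sim\mu}\Big[\frac{\dd\pi}{\dd\mu}(\xi)\,\Big|\,U_r^\top\xi=y\Big].
\end{equation}
We use~\eqref{eq:piopt} only as a definition. The next statement is the main theorem of~\cite{LCLMZ}, and Appendix~\ref{app:main} deduces it from Proposition~\ref{prop:entropy}.

\begin{theorem}[Theorem 2.4 and Remark 2.5 in \cite{LCLMZ}]\label{thm:main}
Let $\mu=\mcN(0,I_d)$ and $0\le r\le d$. Every $U_r\in\R^{d\times r}$ with orthonormal columns satisfies
\[
 \mcJ^\uparrow_\KL(U_r)\le D_\KL(\pi\,\|\,\piopt(U_r))\le\mcJ^\downarrow_\KL(U_r),
\]
where
\begin{align}
 \mcJ^\downarrow_\KL(U_r)&=\frac{\tr(U_\perp^\top MU_\perp)-(d-r)+\ln\det(U_\perp^\top HU_\perp)}{2},\label{eq:maj}\\
 \mcJ^\uparrow_\KL(U_r)&=\frac{\tr(U_\perp^\top MU_\perp)-(d-r)-\ln\det(U_\perp^\top CU_\perp)}{2}.\label{eq:min}
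\end{align}
\end{theorem}

\begin{remark}
The identity in Appendix~\ref{app:det} expresses both bounds through $U_r$ alone:
\begin{align*}
 \mcJ^\downarrow_\KL(U_r)&=\frac{\tr M-d+\ln\det H}{2}-\frac{\tr(U_r^\top MU_r)-r-\ln\det(U_r^\top H^{-1}U_r)}{2},\\
 \mcJ^\uparrow_\KL(U_r)&=\frac{\tr M-d-\ln\det C}{2}-\frac{\tr(U_r^\top MU_r)-r+\ln\det(U_r^\top C^{-1}U_r)}{2}.
\end{align*}
In the arXiv text of \cite[Thm 2.4]{LCLMZ}, the last log-determinant on each line carries the opposite sign. This is a misprint. For $\pi=\mcN(0,\sigma^2I_d)$, both printed expressions equal the true divergence minus $r\ln\sigma^2$, so one of the two bounds would fail whenever $r\ge1$ and $\sigma^2\ne1$. The bounds stated in Remark 2.5 of that paper, and proved in its Appendix D.2, are exactly \eqref{eq:maj} and~\eqref{eq:min}.
\end{remark}

\begin{remark}\label{rem:ext}
Two extensions, which the theorem does not need, are checked in Appendix~\ref{app:ext}. First, $p$ may be allowed to vanish. Second, the term $-\ln\det(U_\perp^\top CU_\perp)$ in~\eqref{eq:min} may be raised to $\ln\det(U_\perp^\top C^{-1}U_\perp)$. The minorant then becomes the majorant with $C^{-1}$ in place of $H$. Since $H=C^{-1}$ for Gaussian $\pi$, this also recovers the exactness of the majorant for Gaussian targets \cite[Prop.~4]{LCLMZ}.
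\end{remark}

\appendix

\section{Derivation of the Entropy Bound}\label{app:entropy}

We begin with the one-sided integration by parts.

\begin{lemma}\label{lem:ibp}
Let $w\ge0$ be integrable and $C^1$ on $\R$. Let $\tau$ be nondecreasing and locally absolutely continuous on $\R$, with $\tau(a)=0$ for some $a$. Then $\int\tau'w\le\int|\tau w'|$.
\end{lemma}

\begin{proof}
Integrability gives $\liminf_{s\to\infty}w(s)=0$, hence $w(t)\le\int_t^\infty|w'|$. By Tonelli's theorem,
\[
 \int_a^\infty\tau'(t)w(t)\,\dd t
 \le\int_a^\infty|w'(s)|\int_a^s\tau'(t)\,\dd t\,\dd s
 =\int_a^\infty|\tau w'|.
\]
The half-line $(-\infty,a)$ is treated symmetrically.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
For almost every $x_{<k}$, the function $q_k(x_{<k},\cdot)$ is a positive probability density on $\R$. Set
\[
 F_k(x)=\int_{-\infty}^{x_k}q_k(x_{<k},t)\,\dd t,\qquad T_k=\Phi^{-1}\circ F_k .
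\]
Given $X_{<k}$, the variable $F_k(X)$ is uniform on $(0,1)$, so $T_k(X)\sim\mcN(0,1)$. As a function of $x_k$, the map $T_k$ is increasing and locally absolutely continuous, and it vanishes at the conditional median. Differentiating $\Phi(T_k)=F_k$ gives
\begin{equation}\label{eq:cov}
 q_k=\varphi(T_k)\,\partial_kT_k\qquad\text{almost everywhere.}
\end{equation}
On almost every line parallel to the $k$-th axis, $p$ is integrable and Lemma~\ref{lem:ibp} applies with $w=p$ and $\tau=T_k$. We integrate over these lines and use the Cauchy--Schwarz inequality with $\E[T_k^2]=1$ to get
\[
 \E[\partial_kT_k]\le\int|T_k\,\partial_kp|\,\dd x=\E\,|T_k\,\partial_k\ln p|\le\sqrt{H_{kk}}.
\]
In particular, $\ln\partial_kT_k$ has an integrable positive part. By~\eqref{eq:phi}, $\ln\varphi(T_k)$ is integrable with mean $-c$. So~\eqref{eq:cov} shows that $\ln q_k$ has an integrable positive part, and Jensen's inequality gives
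\[
 \E[\ln q_k]+c=\E[\ln\partial_kT_k]\le\ln\E[\partial_kT_k]\le\tfrac12\ln H_{kk}.\qedhere
\]
\end{proof}

\section{Remaining Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The bounds do not depend on the choice of $U_\perp$, so by the spectral theorem we may take $U_\perp^\top HU_\perp$ diagonal. Let $U=[U_r,\,U_\perp]$. The change of variables $x\mapsto U^\top x$ preserves $\mu$ and the KL divergence, and it turns $M,C,H$ into $U^\top MU$, $U^\top CU$, $U^\top HU$. We may thus assume $U=I_d$. Write $x=(y,z)\in\R^r\times\R^n$ and $X=(Y,Z)$, and let $M_\perp,C_\perp,H_\perp$ be the lower right $n\times n$ blocks.

By~\eqref{eq:piopt}, $\ell_r^\KL=p_r/\prod_{k\le r}\varphi(x_k)$, so $\piopt(U_r)$ has density $p_r\prod_{k>r}\varphi(x_k)$. With $q=p/p_r=\prod_{k>r}q_k$, identity~\eqref{eq:phi} gives
\begin{equation}\label{eq:split}
 D_\KL(\pi\,\|\,\piopt(U_r))=\E[\ln q]+nc+\tfrac12(\tr M_\perp-n).
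\end{equation}

For the majorant, sum Proposition~\ref{prop:entropy} over $k>r$. Since $H_\perp$ is diagonal,
\[
 \E[\ln q]+nc\le\tfrac12\sum_{k>r}\ln H_{kk}=\tfrac12\ln\det H_\perp .
\]

For the minorant, let $g(z)$ be the density of $\mcN(\E[Z],C_\perp)$. We have $\ln q\ge\ln g+1-g/q$ and $\E[g/q]=\int p_r\,g\,\dd x=1$. Therefore
\[
 \E[\ln q]+nc\ge\E[\ln g]+nc=-\tfrac12\ln\det C_\perp ,
\]
where the equality is~\eqref{eq:phi} applied to the coordinates of $C_\perp^{-1/2}(Z-\E[Z])$, each of which has second moment $1$. Inserting the last two displays into~\eqref{eq:split} proves the theorem.
\end{proof}

\subsection{Proof of Remark~\ref{rem:ext}}\label{app:ext}

Suppose that $p$ is $C^1$ and only nonnegative, and note that $\nabla p=0$ wherever $p=0$. In Appendix~\ref{app:entropy}, keep only those $x_{<k}$ with $0<p_{k-1}<\infty$, and the open interval of $x_k$ on which $0<F_k<1$. This discards a $\pi$-null set. By continuity, on almost every remaining line $p$ vanishes at each finite endpoint of the interval, so the proof of Lemma~\ref{lem:ibp} holds with the endpoints in place of $\pm\infty$. In Appendix~\ref{app:main}, the equality $\E[g/q]=1$ becomes $\E[g/q]\le1$, which suffices.

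For the sharper minorant we use the usual linear regression form of the maximum entropy bound. Let $a(Y)$ be the best affine least-squares predictor of $Z$. The residual $Z-a(Y)$ is centered, and its covariance is the Schur complement $\Sigma=(U_\perp^\top C^{-1}U_\perp)^{-1}\preceq C_\perp$. Take $g(y,\cdot)$ to be the density of $\mcN(a(y),\Sigma)$. Then $\int p_r\,g\,\dd x=1$ still holds, and the same argument gives $\E[\ln q]+nc\ge-\frac12\ln\det\Sigma$.

\section{A Determinant Identity}\label{app:det}

This classical identity of Jacobi serves only to rewrite the bounds without $U_\perp$. For $A\succ0$ and $U=[U_r,\,U_\perp]$, we have
\[
 (U^\top AU)\begin{pmatrix}U_r^\top A^{-1}U_r&0\\ U_\perp^\top A^{-1}U_r&I_n\end{pmatrix}
 =\begin{pmatrix}I_r&U_r^\top AU_\perp\\ 0&U_\perp^\top AU_\perp\end{pmatrix}.
\]
Taking determinants yields $\ln\det(U_\perp^\top AU_\perp)=\ln\det A+\ln\det(U_r^\top A^{-1}U_r)$.

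\begin{thebibliography}{99}

\bibitem{ALPC} E.~Aras, K.-Y.~Lee, A.~Pananjady, and T.~A.~Courtade, \emph{A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors}, arXiv:1902.08582, 2019.

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BL} D.~Bakry and M.~Ledoux, \emph{A logarithmic Sobolev form of the Li--Yau parabolic inequality}, Rev. Mat. Iberoam., 22 (2006), pp.~683--702.

\bibitem{BGRS} S.~G.~Bobkov, N.~Gozlan, C.~Roberto, and P.-M.~Samson, \emph{Bounds on the deficit in the logarithmic Sobolev inequality}, J. Funct. Anal., 267 (2014), pp.~4110--4138.

\bibitem{CE} D.~Cordero-Erausquin, \emph{Some applications of mass transport to Gaussian-type inequalities}, Arch. Ration. Mech. Anal., 161 (2002), pp.~257--269.

\bibitem{CNV} D.~Cordero-Erausquin, B.~Nazaret, and C.~Villani, \emph{A mass-transportation approach to sharp Sobolev and Gagliardo--Nirenberg inequalities}, Adv. Math., 182 (2004), pp.~307--332.

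\bibitem{CT} T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, Wiley, 1991.

\bibitem{Dembo} A.~Dembo, \emph{Information inequalities and uncertainty principles}, Tech. report, Department of Statistics, Stanford University, 1990.

\bibitem{DVZ} M.~Doumbouya, A.~Vidard, and O.~Zahm, \emph{Certified Bayesian optimal experimental design: from Expected Information Gain to Signal-to-Noise Ratio}, arXiv:2609.32282, 2026.

\bibitem{Efroimovich} S.~Y.~Efroimovich, \emph{Information contained in a sequence of observations} (in Russian), Problemy Peredachi Informatsii, 15(3) (1979), pp.~24--39.

\bibitem{EU} E.~Ekrem and S.~Ulukus, \emph{Multi-receiver wiretap channel with public and confidential messages}, arXiv:1106.4286, 2011.

\bibitem{Gromov} M.~Gromov, \emph{Isoperimetric inequalities in Riemannian manifolds}, appendix to V.~D.~Milman and G.~Schechtman, Asymptotic Theory of Finite Dimensional Normed Spaces, Lecture Notes in Math. 1200, Springer, 1986.

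\bibitem{Gross} L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math., 97 (1975), pp.~1061--1083.

\bibitem{Knothe} H.~Knothe, \emph{Contributions to the theory of convex bodies}, Michigan Math. J., 4 (1957), pp.~39--52.

\bibitem{LCLMZ} M.~T.~C.~Li, T.~Cui, F.~Li, Y.~Marzouk, and O.~Zahm, \emph{Sharp detection of low-dimensional structure in probability measures via dimensional logarithmic Sobolev inequalities}, arXiv:2406.13036, 2024.

\bibitem{Rioul} O.~Rioul, \emph{Yet another proof of the entropy power inequality}, arXiv:1606.05969, 2016.

\bibitem{Rosenblatt} M.~Rosenblatt, \emph{Remarks on a multivariate transformation}, Ann. Math. Statist., 23 (1952), pp.~470--472.

\bibitem{Stam} A.~J.~Stam, \emph{Some inequalities satisfied by the quantities of information of Fisher and Shannon}, Information and Control, 2 (1959), pp.~101--112.

\bibitem{Talagrand} M.~Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal., 6 (1996), pp.~587--600.

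\bibitem{ZCLSM} O.~Zahm, T.~Cui, K.~Law, A.~Spantini, and Y.~Marzouk, \emph{Certified dimension reduction in nonlinear Bayesian inverse problems}, Math. Comp., 91 (2022), pp.~1789--1835.

\end{thebibliography}

\end{document}
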